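\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HN}{H_N}
\newcommand{\HT}{\widetilde{H}_N}
\newcommand{\bs}{\beta_{\mathrm{sep}}}
\DeclareMathOperator{\dist}{dist}

\title{Exact Separating Degrees for the Finite Heisenberg Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The finite Heisenberg group $\HN$ acts on $\C^N$ by time and frequency shifts. Katz compared the degrees in which its polynomial invariants and its unitary invariants separate generic orbits, and left both numbers undetermined. We compute them for every $N\ge3$. For $N\geq 6$ both equal $N$.

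We then remove the genericity hypothesis. The least degree in which polynomial invariants separate \emph{all} orbits is $3N$. For unitary invariants it is $2N$ when $N$ is even, and $N+2$ when $N$ is odd and larger than $10^5$. Separation up to a global phase needs degree exactly $6$ for generic vectors and exactly $2N$ for all vectors.

Thus, for large $N$, conjugate variables give no saving on generic orbits, while on all orbits they reduce the degree by a factor of $3/2$ or almost $3$, according to the parity of $N$.
\end{abstract}

\maketitle

\section{Introduction}

Let a compact group $G$ act linearly on a complex vector space $V$. A basic question about separating invariants \cite{DK} is how large their degrees must be. In orbit recovery problems one often asks only for the separation of generic orbits \cite{BBK,EK}. One may also use \emph{unitary invariants}, that is, invariant polynomials in $x$ and $\bar x$. Such a polynomial has \emph{bidegree} $(a,b)$ if it is homogeneous of degree $a$ in $x$ and of degree $b$ in $\bar x$. These two choices lead to four numbers.

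\begin{definition}
A family of invariants \emph{determines the orbit of $x$} if every $y\in V$ at which they take the same values as at $x$ lies in $Gx$. Let $\bs(V,G)$ be the least $d$ such that the polynomial invariants of degree at most $d$ determine the orbit of every $x$. Let $\gamma(V,G)$ be the least $d$ such that they do so for generic $x$, meaning all $x$ outside a proper real algebraic subset. Define $\bs^U(V,G)$ and $\gamma^U(V,G)$ in the same way using unitary invariants.
\end{definition}

Throughout, $N\ge3$, $\zeta=e^{2\pi i/N}$, and $V=\C^N$ has coordinates indexed by $\Z_N$. The Heisenberg group $\HN$ is generated by the operators
\[
(Tx)_j=x_{j+1},\qquad (Mx)_j=\zeta^jx_j .
\]
It contains the group $\mu_N$ of scalar $N$-th roots of unity, so a nonzero invariant of bidegree $(a,b)$ has $a\equiv b \pmod N$. Separation up to a global phase means separation for $\HT=S^1\cdot\HN$. The invariants of $\HT$ are spanned by the $\HN$-invariants of bidegrees $(k,k)$.

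The main theorem of Katz \cite[Theorem 6.1]{Katz} states that, for $N>3$, certain unitary invariants of degree six separate generic orbits up to phase, and that
\[
\gamma^U(V,\HN)\le N\le\gamma(V,\HN).
\]
He asks whether either inequality is an equality. We determine both numbers, and also $\bs(V,\HN)$, $\gamma^U(V,\HT)$ and $\bs^U(V,\HT)$, for all $N\geq3$. We determine $\bs^U(V,\HN)$ for all but finitely many odd $N$. The values are collected in Theorem~\ref{thm:main}. Two corrections to \cite{Katz} come out of this. The sextic invariants used there have to be replaced by a larger family (Remark~\ref{rem:pauli}), and the inequality $\gamma^U\le N$ fails for $N=4,5$.

The closest earlier results on all orbits concern prime $N=p$. Cziszter \cite{Cz} proved that in every representation the invariant ring of $H_p$ is generated in degree at most $p^2-1$ if $p\ge5$, and in degree at most $9$ if $p=3$. Domokos and Schefler \cite{DS} showed that degree $9$ is needed for separation on $\C^3$. Our statements on polynomial invariants for $N=3$ are essentially contained in these two papers. The sources of the methods we use are indicated where they appear.

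\subsection{Motivating examples}

Two families of vectors give all of our lower bounds for the separation of all orbits.

\begin{example}[Two adjacent entries]\label{ex:two}
Let $v(a,b)=(a,b,0,\dots,0)$. A monomial $x_0^ix_1^j\bar x_0^k\bar x_1^l$ occurs in an invariant only if $i\equiv k$ and $j\equiv l \pmod N$. Moreover, $x_0^d$ and $x_1^d$ occur with the same coefficient. So on the vectors $v(a,b)$, an invariant form of degree $N$ is a multiple of $a^N+b^N$, and one of degree $2N$ is a combination of $a^{2N}+b^{2N}$ and $a^Nb^N$. An invariant of bidegree $(k,k)$ with $k<N$ depends only on $|a|$ and $|b|$. This has three consequences.
\begin{enumerate}
\item The vectors $v(1,2)$ and $v(2,1)$ lie in different orbits, so $\bs(V,\HN)\ge3N$.
\item The vectors $v(1,e^{i\theta})$ meet infinitely many $\HT$-orbits, so $\bs^U(V,\HT)\ge2N$.
\item If $b^N=-1$, all unitary invariants of degree at most $N+1$ are constant on the circle $S^1v(1,b)$. So $\bs^U(V,\HN)\ge N+2$.
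\end{enumerate}
\end{example}

\begin{example}[Chirps of even length]\label{ex:chirp}
If $N$ is even then $(TM)^N=-I$. The orbit of an eigenvector $x$ of $TM$ therefore contains $\mu_{2N}x$. An invariant of bidegree $(a,b)$ must then vanish on $\C x$ unless $2N\mid a-b$. All unitary invariants of degree less than $2N$ are thus constant on $S^1x$, and $\bs^U(V,\HN)\ge2N$.
\end{example}

\section{The Heisenberg Group}

Put $\Lambda=\Z_N^2$, $W_{(k,l)}=T^kM^l$ and $\omega((k,l),(k',l'))=kl'-lk'$. Then
\begin{equation}\label{eq:comm}
W_uW_v=\zeta^{\omega(u,v)}W_vW_u\in\mu_NW_{u+v}.
\end{equation}
Every character of $\Lambda$ has the form $\zeta^{\omega(\cdot,v)}$. We write $\langle x,y\rangle=x^*y$. The $W_u$ form an orthogonal basis of the $N\times N$ matrices. This and Schur's lemma give
\begin{equation}\label{eq:frame}
xx^*=\frac1N\sum_{u\in\Lambda}\langle x,W_ux\rangle W_u^*,
\qquad
\sum_{g\in\Lambda}(W_gx)(W_gx)^*=N\|x\|^2I .
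\end{equation}

The group $\Lambda$ acts on $\PP(V)$. For nonzero $x,y$ we write $X,Y$ for the orbits of the points $[x],[y]$. For a subspace $L\subset V$ we abbreviate $X\cap\PP(L)$ to $X\cap L$.

The $N$-th power of an element of $\HN$ is $\pm I$, and it is $I$ if $N$ is odd. Hence
\[
\{\lambda\in\C:\lambda x\in\HN x\}=\mu_{m(x)},\qquad m(x)\in\{N,2N\}.
\]
If $m(x)=2N$, then $N$ is even and $[x]$ has a nontrivial stabilizer in $\Lambda$, so $|X|\le N^2/2$.

\subsection{Orbits and linear subspaces}

We first show that an orbit cannot concentrate on a subspace. The proof of part (b) follows the method of atoms from the study of connectivity of Cayley graphs \cite{Ham}.

\begin{proposition}\label{prop:subspace}
Let $x\ne0$ and let $L\subset V$ be a nonzero subspace.
\begin{enumerate}
\item[(a)] $|X\cap L|\le |X|\dim L/N$, with equality only if every point of $X$ lies in $L$ or in $L^\perp$.
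\item[(b)] $|X\cap L|\le (N+1)(\dim L-1)+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:frame}, the orthogonal projections onto the lines in $X$ sum to $(|X|/N)I$. Multiplying by the projection onto $L$ and taking traces gives (a).

For nonempty $B\subset X$ let $r(B)$ be the dimension of the subspace of $V$ spanned by $B$, and put $f(B)=(N+1)r(B)-|B|$. For (b) it suffices to show $f\ge N$. Choose $B$ of least cardinality among the minimizers of $f$, translated so that $[x]\in B$. If a translate $B'$ of $B$ meets $B$, then
\[
f(B\cap B')+f(B\cup B')\le f(B)+f(B').
\]
So $B\cap B'$ is a minimizer, and $B'=B$. It follows that the stabilizer $K\subset\Lambda$ of $B$ is transitive on $B$.

Choose a basis $u_1,u_2$ of $\Lambda$ and divisors $d_1,d_2$ of $N$ with $K=\langle d_1u_1,d_2u_2\rangle$. The operators $W_{d_1u_1}$ and $W_{d_2u_2}$ preserve the span of $B$, which has dimension $r=r(B)$. Take determinants in \eqref{eq:comm} on this span. As $\omega(u_1,u_2)$ is a unit, we get $N\mid rd_1d_2$. Since $|K|=N^2/(d_1d_2)$, this says that $|K|$ divides $Nr$. Hence $|B|$ divides $Nr$.

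If $r=1$ then $f(B)=N$. If $r\ge2$ and $|B|\le Nr/2$, then $f(B)\ge N$. The remaining case is $|B|=Nr$. Then (a) shows that $|X|=N^2$ and that all points of $X\setminus B$ are orthogonal to $x$. By \eqref{eq:frame}, $xx^*$ is a combination of the $W_u$ with $u\in K$. Every $v$ with $\omega(K,v)=0$ therefore fixes $[x]$, and so is zero. Thus $K=\Lambda$, $r=N$ and $f(B)=N$.
\end{proof}

\subsection{Invariants from products of linear forms}

The Rado--Horn theorem \cite{Horn,Ed} states that a finite family of vectors can be partitioned into $D$ linearly independent subfamilies (possibly empty) if and only if every subspace $L$ contains at most $D\dim L$ of its members. We use it in the way that Nagel and Trok \cite{NT} use matroid partitions to prove Segre's regularity bound.

\begin{lemma}\label{lem:isolate}
Let $Z\supset X$ be a finite $\Lambda$-stable subset of $\PP(V)$, and let $D\geq1$. Suppose that $|Z\cap L|\le D(\dim L-1)+1$ for every subspace $L\ni x$. If $a+b\ge D$ and $m(x)\mid a-b$, then some invariant of bidegree $(a,b)$ is nonzero at $x$ and vanishes on $Z\setminus X$.
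\end{lemma}

\begin{proof}
Apply the Rado--Horn theorem in $V/\C x$ to split $Z\setminus\{[x]\}$ into $a+b$ parts that are independent modulo $x$. There is a linear form $\ell_i$ that vanishes on the $i$-th part and has $\ell_i(x)=1$. Put
\[
P=\ell_1\cdots\ell_a\,\overline{\ell_{a+1}\cdots\ell_{a+b}},\qquad F(z)=\sum_{h\in\HN}P(hz).
\]
Then $F$ vanishes on $Z\setminus X$. Only the $h$ with $hx=\lambda x$ for some $\lambda$ contribute to $F(x)$, and each contributes $\lambda^{a-b}=1$.
\end{proof}

\begin{corollary}[Fixing the scalar]\label{cor:scalar}
Let $x\neq0$. Each of the following conditions implies $\lambda x\in\HN x$.
\begin{enumerate}
\item[(a)] The polynomial invariants of degrees $2N$ and $3N$ agree at $x$ and $\lambda x$.
\item[(b)] $|\lambda|=1$, and the invariants of bidegree $(N+1,1)$ agree at $x$ and $\lambda x$, as do those of bidegree $(2N,0)$ if $N$ is even.
\end{enumerate}
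\end{corollary}

\begin{proof}
By Proposition~\ref{prop:subspace}(b), Lemma~\ref{lem:isolate} applies with $Z=X$ and $D=N+1$. So some invariant of bidegree $(2N,0)$ is nonzero at $x$. If $m(x)=N$, the same holds in bidegrees $(3N,0)$ and $(N+1,1)$. In every case we obtain $\lambda^{m(x)}=1$.
\end{proof}

\section{The Ambiguity Bispectrum}

The \emph{ambiguity function} of $x$ is $A_x(u)=\langle x,W_ux\rangle$. Explicitly,
\begin{equation}\label{eq:amb}
A_x(k,l)=\sum_j\bar x_jx_{j+k}\zeta^{l(j+k)},\qquad A_{W_gx}(u)=\zeta^{\omega(u,g)}A_x(u).
\end{equation}
The functions $x\mapsto A_x(u)$ are a basis of the polynomials of bidegree $(1,1)$. So the invariants of bidegree $(n,n)$ are spanned by the products
\[
A_x(u_1)\cdots A_x(u_n),\qquad u_1+\dots+u_n=0 .
\]
For $n=3$ we call them the \emph{ambiguity bispectrum}. Up to constant factors, these products are the Bargmann invariants of the frame $(W_gx)$. The next definition and lemma adapt to our setting the description of such invariants by cycles in the frame graph, due to Chien and Waldron \cite{CW}.

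\begin{definition}\label{def:rel}
Suppose that $x,y\ne0$ have the same invariants of bidegrees $(1,1)$ and $(2,2)$, so that $|A_x|=|A_y|$. Put
\[
S=\{u:A_x(u)\ne0\},\qquad \chi=A_y/A_x\colon S\to S^1 .
\]
Then $0\in S=-S$, $\chi(0)=1$ and $\chi(-s)=\chi(s)^{-1}$. A \emph{relation} of length $n$ is an equation $s_1+\dots+s_n=0$ with all $s_i\in S$. It is \emph{good} if $\chi(s_1)\cdots\chi(s_n)=1$, and \emph{bad} otherwise.
\end{definition}

The invariants of bidegree $(n,n)$ agree at $x$ and $y$ exactly when all relations of length $n$ are good.

\begin{lemma}\label{lem:good}
If every relation is good, then $y\in\HT x$.
\end{lemma}

\begin{proof}
The function $\chi$ extends to a character of $\langle S\rangle$, and then to a character $\zeta^{\omega(\cdot,g)}$ of $\Lambda$. So $A_y=A_{W_gx}$, and \eqref{eq:frame} gives $yy^*=(W_gx)(W_gx)^*$.
\end{proof}

\begin{proposition}[Generic separation up to phase]\label{prop:six}
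If $A_x$ has no zeros, which holds generically, then the unitary $\HT$-invariants of degree at most $6$ determine $\HT x$.
\end{proposition}

\begin{proof}
Here $S=\Lambda$, and the relations of length three give $\chi(u+v)=\chi(u)\chi(v)$. So every relation is good.
\end{proof}

\begin{remark}\label{rem:pauli}
In \cite{Katz} only the bispectra of $(|x_j|^2)$ and $(|\hat x[k]|^2)$ are used. These do not suffice. The phase retrieval theorem of \cite{BP} quoted there needs the Fourier modulus on the whole circle, and its analogue for the discrete Fourier transform is false; see \cite{FSC}.

To see this, note that the two normalized modulus vectors define a real analytic map $\PP(V)\to\R^{2N-2}$ from a closed manifold of dimension $2N-2$. Its degree modulo $2$ is zero. If its differential is invertible somewhere, then almost every point lies over a regular value, whose fiber has even cardinality. Otherwise almost every point lies in a fiber of positive dimension. So for almost every $x$ there is $[y]\ne[x]$ with the same two modulus vectors. When each of these vectors has distinct entries, no nonzero element of $\Lambda$ preserves both, and so $y\notin\HT x$.
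\end{remark}

\section{Separation of Generic Orbits}

Jennrich's tensor decomposition argument recovers a linearly independent orbit from its low moments \cite{BBK,EK}. Our orbits are far from independent, but their third tensor powers are. For $N=6$ we also need the catalecticant method \cite{IK}, which calls for the equations of the orbit.

\subsection{Cubics through a generic orbit}

\begin{lemma}\label{lem:cubics}
For $x$ outside a proper complex algebraic subset of $V$:
\begin{enumerate}
\item[(a)] the $N^2$ tensors $(W_gx)^{\otimes3}$ are linearly independent;
\item[(b)] if $N\ge5$, the cubic forms vanishing on $X$ have no other common zero in $\PP(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work along a sequence of vectors $x$ with
\begin{equation}\label{eq:seq}
x_0=1,\qquad x_j=\epsilon(1+o(1))\quad(j\ne0),\qquad\epsilon\to0^+ .
\end{equation}
Give $z_iz_jz_k$ the weight $i+j+k\in\Z_N$. A form of weight $w$ satisfies $Q(Mz)=\zeta^wQ(z)$.

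\emph{Proof of (a).} Fix $w$. The value of $z_a^2z_{w-2a}$ at $T^{-b}x$ is $x_{w-3b}$ if $a=b$, and $O(\epsilon^2)$ otherwise. The resulting $N\times N$ matrix is eventually strictly diagonally dominant. So cubics of weight $w$ take arbitrary values at the vectors $T^{-b}x$. By Fourier inversion, cubics take arbitrary values at the $N^2$ vectors $M^lT^{-b}x$. This proves (a) for some $x$, and the condition is Zariski open.

\emph{Equations for (b).} The set of $x$ for which (b) fails is constructible. If it lies in no proper algebraic subset, it is dense in the Euclidean topology, and it contains a sequence \eqref{eq:seq}. For each term choose a common zero $[z]\notin X$. The common zero set is $\Lambda$-stable, so we may assume
\[
z_0=1,\qquad\delta:=\max_{j\ne0}|z_j|\le1 .
\]
Let $j,k$ be distinct and nonzero, and put $w=j+k$. By the proof of (a) there are coefficients $c_a$ such that
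\[
Q_{jk}=z_0z_jz_k-\sum_ac_az_a^2z_{w-2a}
\]
vanishes at every $T^{-b}x$, and hence on $X$. They satisfy
\[
c_bx_{w-3b}=x_{-b}x_{j-b}x_{k-b}+O\big(\epsilon^2\max_a|c_a|\big).
\]
The product on the right is $O(\epsilon^2)$, and it is $O(\epsilon^3)$ if $b\notin\{0,j,k\}$. It follows first that all $c_b$ are $O(\epsilon)$. It then follows that $c_b=O(\epsilon^2)$ for $b\notin\{0,j,k\}$, and that $c_0=(1+O(\epsilon))x_jx_k/x_{j+k}$. So $Q_{jk}(z)=0$ gives
\begin{equation}\label{eq:Q}
z_jz_k=(1+O(\epsilon))\frac{x_jx_k}{x_{j+k}}z_{j+k}+O\big(\epsilon|z_j|^2+\epsilon|z_k|^2+\epsilon^2\big).
\end{equation}

\emph{The size of $z$.} We claim that $\delta=O(\epsilon)$. We may suppose $\delta\ge\epsilon$. Choose $j\neq0$ with $|z_j|=\delta$. For $k\ne0,j$ the right side of \eqref{eq:Q} is $O(\epsilon\delta)$, so $z_k=O(\epsilon)$. As $N\ge5$, we can write $j=k+l$ with $k,l$ distinct and nonzero. Equation \eqref{eq:Q} for the pair $k,l$ then gives $\epsilon\delta=O(\epsilon^2)$, as claimed.

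\emph{The limiting system.} The numbers $t_j=z_j/x_j$ are bounded, and $t_0=1$. As a polynomial in $t$, the expression $Q_{jk}/(x_jx_k)$ converges coefficientwise to $t_jt_k-t_{j+k}$. Among the limiting equations are
\[
t_1t_k=t_{k+1}\quad(2\le k\le N-1),\qquad t_2t_{N-1}=t_1 .
\]
The first group makes $t_1$ invertible and gives $t_k=t_1^{k-N}$ for $2\le k\le N-1$. The last equation becomes $t_1^N=1$. So this square system has the $N$ solutions $t_k=\zeta^{lk}$, and all of them are simple.

After passing to a subsequence and applying a power of $M$ to $z$, we have $t\to\mathbf 1=(1,\dots,1)$. Both $t$ and $\mathbf1$ solve the perturbed system. Subtracting gives $(J+o(1))(t-\mathbf1)=0$, where $J$ is the invertible Jacobian of the limiting system. So eventually $z=x$, a contradiction.
\end{proof}

\subsection{Recovery from one moment tensor}

As in \cite{Katz}, we use the invariant $I_N(x)=\sum_jx_j^N$ to fix the scalar generically. If $I_N(\lambda x)=I_N(x)\ne0$, then $\lambda\in\mu_N$.

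\begin{theorem}[Generic polynomial separation]\label{thm:generic}
Let $d\ge6$ be a multiple of $N$ with $(N,d)\ne(3,6)$. The polynomial invariants of degree $d$, together with $I_N$, determine the $\HN$-orbit of a generic vector.
\end{theorem}

\begin{proof}
Let $x$ satisfy Lemma~\ref{lem:cubics} and $I_N(x)\ne0$, and let $y$ have the same invariants. It suffices to show $X=Y$. The entries of $\sum_g(W_gx)^{\otimes d}$ are invariants of degree $d$. So for each linear form $\ell$ the tensor
\[
C_\ell=\sum_{g\in\Lambda}\ell(W_gx)^{d-6}\,(W_gx)^{\otimes3}\otimes(W_gx)^{\otimes3}
\]
is unchanged when $x$ is replaced by $y$. View it as a square matrix. For general $\ell$ its column space is the span $E$ of the $(W_gx)^{\otimes3}$, which has dimension $N^2$. The column space also lies in the span of the $N^2$ tensors $(W_gy)^{\otimes3}$. These are therefore a second basis of $E$.

If $d=6$ then $N=6$. Since $y^{\otimes3}\in E$, every cubic vanishing on $X$ vanishes at $y$. Lemma~\ref{lem:cubics}(b) gives $[y]\in X$.

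If $d>6$, compute the determinant of $C_\ell\in E\otimes E$ in the two bases. For a constant $c\ne0$ and all $\ell$ we get
\[
\prod_g\ell(W_gx)^{d-6}=c\prod_g\ell(W_gy)^{d-6}.
\]
Unique factorization of polynomials in $\ell$ gives $X=Y$.
\end{proof}

\subsection{The cases $N=3,4,5$}

In low degree there is an additional symmetry, the reflection $(Rx)_j=x_{-j}$. It is not proportional to any $W_u$, so $Rx\notin\HT x$ for generic $x$. Since $A_{Rx}(u)=A_x(-u)$, the invariants of bidegrees $(1,1)$ and $(2,2)$ are fixed by $R$. Together with Proposition~\ref{prop:six}, this shows that
\begin{equation}\label{eq:six}
\gamma^U(V,\HT)=6\qquad\text{for all }N\ge3.
\end{equation}

\begin{proposition}\label{prop:small}
For $N=3,4,5$ the values of $\gamma(V,\HN)$ are $9,8,10$, and those of $\gamma^U(V,\HN)$ are $5,6,6$.
\end{proposition}

\begin{proof}
\emph{Lower bounds.} The polynomial invariants are spanned by the cyclic sums of the $M$-invariant monomials of degree divisible by $N$. Up to shift, these monomials are
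\[
\begin{array}{ll}
N=3,\text{ degrees }3,6: & x_0^3,\ \ x_0x_1x_2,\ \ x_0^6,\ \ x_1^3x_2^3,\ \ x_0^4x_1x_2,\ \ x_0^2x_1^2x_2^2;\\[2pt]
N=4,\text{ degree }4: & x_0^4,\ \ x_0^2x_2^2,\ \ x_0^2x_1x_3;\\[2pt]
N=5,\text{ degree }5: & x_0^5,\ \ x_0^3x_1x_4,\ \ x_0^3x_2x_3,\ \ x_0x_1^2x_4^2,\ \ x_0x_2^2x_3^2,\ \ x_0x_1x_2x_3x_4 .
\end{array}
\]
The last row gives the quintics of Horrocks and Mumford \cite{HM}. Every listed monomial is fixed by $R$, and hence so is its cyclic sum. This gives the lower bounds for $\gamma$. Below the stated value of $\gamma^U$, the only bidegrees of nonconstant invariants are $(1,1)$, $(2,2)$, $(N,0)$ and $(0,N)$. All these invariants are fixed by $R$.

\emph{Upper bounds.} For $\gamma$ apply Theorem~\ref{thm:generic}. Proposition~\ref{prop:six} and $I_N$ give $\gamma^U\le6$. Finally, let $N=3$, let $A_x$ have no zeros, and let $y$ have the same unitary invariants as $x$ up to degree $5$. The cubic forms are spanned by those $F$ that satisfy $F(W_gz)=\zeta^{\omega(u,g)}F(z)$ for some $u$ and all $g$. For such $F$, the product $F(z)\overline{A_z(u)}$ is an invariant of degree $5$, so $F(y)=\chi(u)F(x)$. The invariants of bidegree $(3,3)$ are spanned by products $F\overline{F'}$ where $F$ and $F'$ have the same $u$. They therefore agree at $x$ and $y$, and we conclude as before.
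\end{proof}

\section{Separation of All Orbits}

\subsection{Polynomial invariants}

\begin{theorem}[Full polynomial separation]\label{thm:3N}
The polynomial invariants of degrees $2N$ and $3N$ separate all $\HN$-orbits.
\end{theorem}

\begin{proof}
Suppose they agree at $x$ and $y$. At every nonzero vector some invariant of degree $2N$ is nonzero, by the proof of Corollary~\ref{cor:scalar}. So we may assume $x,y\ne0$. By Corollary~\ref{cor:scalar}(a) it suffices to prove $X=Y$. Suppose not, put $Z=X\cup Y$, and let $L$ be a subspace of dimension $k+1\ge2$.

If $m(x)=N$, we use Proposition~\ref{prop:subspace}(b):
\[
|Z\cap L|\le2(N+1)k+2\le3Nk+1 .
\]
Lemma~\ref{lem:isolate} gives an invariant of degree $3N$ vanishing at $y$ but not at $x$. The case $m(y)=N$ is symmetric.

If $m(x)=m(y)=2N$, then $|X|,|Y|\le N^2/2$. Proposition~\ref{prop:subspace}(a) gives $|Z\cap L|\le N(k+1)\le2Nk$. Now Lemma~\ref{lem:isolate} gives such an invariant in degree $2N$. In each case we have a contradiction.
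\end{proof}

\subsection{Separation up to a global phase}

Let $x,y,S,\chi$ be as in Definition~\ref{def:rel}, with $y\notin\HT x$. By Lemma~\ref{lem:good} there is a bad relation. Fix a shortest one,
\[
s_1+\dots+s_n=0,\qquad\eta=\chi(s_1)\cdots\chi(s_n)\ne1 .
\]
Put $p_i=s_1+\dots+s_i$, with indices read modulo $n$. Let $\dist$ be the distance in the Cayley graph of $\Lambda_0=\langle S\rangle$ with respect to $S$.

\begin{lemma}\label{lem:cycle}
\begin{enumerate}
\item[(a)] $\dist(p_i,p_j)$ equals the cyclic distance between $i$ and $j$ in $\Z_n$.
\item[(b)] For each $g\in\Lambda$, the indices $i$ with $p_i-g\in S$ lie among three consecutive residues.
\end{enumerate}
\end{lemma}

\begin{proof}
A shorter path from $p_i$ to $p_j$ would split the relation into two shorter ones, and one of them would be bad. This proves (a).

If there are at least two indices in (b), they cut the cycle into arcs. Closing each arc through $g$ adds two to its length. The products of $\chi$ along the resulting relations multiply to $\eta$, so one relation is bad. Its arc has length at least $n-2$, which proves (b).
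\end{proof}

\begin{theorem}[Full separation up to phase]\label{thm:2N}
We have $n\le N$. Consequently $\bs^U(V,\HT)\le2N$ and $\bs^U(V,\HN)\le2N$.
\end{theorem}

\begin{proof}
The first consequence is immediate, and the second then follows from Corollary~\ref{cor:scalar}(b). Suppose that $n>N$.

If $n=4$ then $N=3$. By Lemma~\ref{lem:cycle}(a), applied to all orderings of the relation, no sum $s_i+s_j$ with $i\ne j$ lies in $S$. So the $s_i$ span the four distinct lines of $\Z_3^2$. But then $S=\Lambda$, a contradiction.

Now let $n\ge5$. As $n>N$, there are nontrivial linear dependencies
\[
\sum_{i\in\Z_n}a_iW_{p_i}x=0,\qquad\sum_{i\in\Z_n}b_iW_{p_i}y=0 .
\]
Regard $a$ and $b$ as periodic sequences on $\Z$. Define $\phi_i$ for $i\in\Z$ by $\phi_0=1$ and $\phi_i=\chi(s_i)\phi_{i-1}$, and put $b_i'=\phi_ib_i$. Then $b'_{i+n}=\eta b'_i$, so $a$ and $b'$ are linearly independent.

Put $r_g(i)=\langle W_gx,W_{p_i}x\rangle$. This is nonzero exactly when $p_i-g\in S$, and then the corresponding inner product for $y$ is $\chi(p_i-g)r_g(i)$. By Lemma~\ref{lem:cycle}(b), $r_g$ is supported on the residues of $j-1,j,j+1$ for some integer $j$. Relations of length at most four are good, so $\chi(p_i-g)/\phi_i$ has the same value for all $i\in\{j-1,j,j+1\}$ where it is defined. Pairing the two dependencies with $W_gx$ and $W_gy$ gives
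\begin{equation}\label{eq:rec}
\sum_{i=j-1}^{j+1}r_g(i)a_i=\sum_{i=j-1}^{j+1}r_g(i)b'_i=0 .
\end{equation}
Taking $g=p_j$ for each $j$, we see that $a$ and $b'$ satisfy the same three-term recurrence with nonzero coefficients. Their restrictions to any three consecutive integers are therefore independent. For each $g$, with $j$ as above, \eqref{eq:rec} now forces $r_g=t_gr_{p_j}$ for a scalar $t_g$.

Since $n\ge5$, the only three consecutive residues containing both $-1$ and $1$ are $-1,0,1$. By Lemma~\ref{lem:cycle}(a) and \eqref{eq:frame},
\[
0=N\|x\|^2\langle W_{p_{-1}}x,W_{p_1}x\rangle=\sum_{g\in\Lambda}\overline{r_g(-1)}\,r_g(1)=\overline{r_0(-1)}\,r_0(1)\sum|t_g|^2 .
\]
The last sum runs over the $g$ with $r_g(-1)r_g(1)\ne0$, and these include $g=0$. So the right side is nonzero, a contradiction.
\end{proof}

\subsection{Unitary invariants for odd $N$}

For even $N$, Theorem~\ref{thm:2N} matches Example~\ref{ex:chirp}. For large odd $N$ we show that a long shortest bad relation forces $x$ to be, in a suitable basis, one of the vectors of Example~\ref{ex:two}. The argument is an instance of the principle that vertex-transitive graphs of large diameter and slow growth resemble cycles \cite{DM}. The use of the distance as a test function is familiar from \cite{DSC}.

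\begin{theorem}[Full unitary separation]\label{thm:odd}
If $N>10^5$ is odd, the unitary invariants of degree at most $N+2$ separate all $\HN$-orbits.
\end{theorem}

\begin{proof}
Suppose they agree at $x$ and $y$. We may assume that $x,y\neq0$. If $y\in\HT x$, Corollary~\ref{cor:scalar}(b) applies. Otherwise we keep the notation of the previous subsection, and $n\ge(N+3)/2$.

By \eqref{eq:frame}, $\sum_u|A_x(u)|^2=N\|x\|^4$. Each term is at most $\|x\|^4$, so $|S|\ge N$. Let $B_r$ be the ball of radius $r$ about $0$ in $\Lambda_0$. By Lemma~\ref{lem:cycle}(a), it has $\lfloor n/(2r+1)\rfloor$ disjoint translates. As $|\Lambda_0|\le N^2$, this gives
\begin{equation}\label{eq:growth}
|B_2|\le11N,\qquad|B_{181}|\le740N .
\end{equation}

\emph{Step 1: a bounded height function.} Let $f=\dist(0,\cdot)$ on $\Lambda_0$, and let $r=\lfloor N/16\rfloor$. The ball $B_r$ contains the disjoint sets $p_{3i}+S$ for $0\le3i<r$, so $|B_r|\ge rN/3\ge N^2/50$. The values of $f$ on $B_r$ and on $p_{\lfloor n/2\rfloor}+B_r$ differ by at least $N/8$. With Fourier coefficients taken for the uniform probability measure on $\Lambda_0$, we get
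\[
\sum_{\psi\ne1}|\hat f(\psi)|^2=\operatorname{Var}f\ge\frac1{50}\cdot\frac12\Big(\frac N8\Big)^2=\Big(\frac N{80}\Big)^2 .
\]
For $t\in B_2$ we have $|f(g+t)-f(g)|\le2$, so $\sum_\psi|\hat f(\psi)|^2|1-\psi(t)|^2\le4$. Hence for some character $\psi\ne1$, the mean of $|1-\psi|^2$ over $B_2$ is at most $(160/N)^2$. For $s,t\in S$,
\[
|1-\psi(s)|^2\le2|1-\psi(t)|^2+2|1-\psi(s+t)|^2 .
\]
Averaging over $t\in S$ and using $|B_2|\le11|S|$ gives $|1-\psi(s)|^2\le44(160/N)^2$.

For $s\in S$ write $\psi(s)=\zeta^{h(s)}$ with $h(s)\in\Z$ and $|h(s)|<N/2$. Since $|1-\psi(s)|\ge4|h(s)|/N$, we have $|h(s)|\le266$. The function $h$ is odd and not identically zero. Let $c=h(s_*)>0$ be its maximum.

\emph{Step 2: word length is controlled by height.} Let $\Gamma\subset\Lambda\times\Z$ be generated by the elements $\tilde s=(s,h(s))$ with $s\in S$, and give it the corresponding word metric. If $(0,t)\in\Gamma$ then $N\mid t$. Since $2\cdot181\cdot266<N$, the ball of radius $181$ in $\Gamma$ injects into $B_{181}$.

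We claim that every element of $\Gamma$ is a multiple of $\tilde s_*$ plus at most $89$ generators. If not, there is a path $0=g_0,g_1,\dots,g_{90}$ in $\Gamma$ whose image in $\Gamma/\langle\tilde s_*\rangle$ is a geodesic. The $961$ points
\[
g_{3i}+3j\tilde s_*,\qquad0\le i,j\le30,
\]
are pairwise at distance at least $3$. For different $i$ this is seen in the quotient, and for equal $i$ it is seen in the $\Z$-coordinate. Their unit balls are disjoint and lie in the ball of radius $181$. So $961N\le|B_{181}|$, contrary to \eqref{eq:growth}. This proves the claim.

If $(g,t)$ is $j\tilde s_*$ plus at most $89$ generators, then $|j|\le|t|/c+89$. Therefore
\begin{equation}\label{eq:length}
\text{every }(g,t)\in\Gamma\text{ has word length at most }|t|/c+178 .
\end{equation}
Divide $h$ by the greatest common divisor of its values, rescaling $c$ and $\Gamma$ accordingly. This preserves \eqref{eq:length}.

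\emph{Step 3: the heights are at most two.} Call $\sum h(u_i)$ the height of a relation $\sum u_i=0$. A relation of height zero can be ordered so that its partial heights stay in $[-c,c]$. By \eqref{eq:length}, each partial sum is then joined to $0$ by a path of length at most $179$. These paths split the relation into relations of length at most $359<n$. So every relation of height zero is good.

The heights of all relations form a subgroup $q\Z$ of $\Z$, and $h$ induces a surjection $\Lambda_0\to\Z/q\Z$. So we may take $q$ to be a positive divisor of $N$. If one relation of height $q$ were good, then all relations would be good. Hence every relation of height $q$ is bad. Applying \eqref{eq:length} to $(0,q)$ gives
\[
N/2<n\le q/c+178 .
\]
Thus $q/c>N/3$. As $N$ is odd, $q=N$ and $c\le2$.

\emph{Step 4: the support of $x$.} The surjection $\Lambda_0\to\Z_N$ extends to $\Lambda$, where it has the form $\omega(\cdot,u)$. Choose $u'$ with $\omega(u',u)=1$. The operators $W_{u'}$ and $W_u$ generate $\HN$, have order $N$, and satisfy the same commutation relation as $T$ and $M$. If $e$ is a unit vector fixed by $W_u$, they act as $T$ and $M$ in the orthonormal basis $(W_{u'}^{-j}e)_j$. Passing to this basis, we may assume that $h(k,l)\equiv k\pmod N$ on $S$.

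By \eqref{eq:amb}, the first coordinates of the elements of $S$ are exactly the differences of elements of the support of $x$. These differences therefore lie in $[-c,c]$ and include $c$. After a shift, $x$ is supported on $\{0,\dots,c\}$ and $x_0x_c\ne0$. The same holds for $y$. In particular $(c,l)\in S$ for every $l$.

Suppose $c=2$. The values of $h$ have greatest common divisor $1$, so $(1,l)\in S$ for some $l$. Then
\[
(1,l)+(2,-l)+\tfrac{N-3}{2}\,(2,0)=0
\]
is a relation of height $N$, hence bad. Its length is $(N+1)/2<n$, a contradiction.

So $c=1$, and $x=v(a,b)$, $y=v(a',b')$ with $aba'b'\ne0$. The invariants $\sum_j|x_j|^2|x_{j+1}|^2$ and $\sum_j|x_j|^4|x_{j+1}|^2$ show that $|a|=|a'|$ and $|b|=|b'|$. The two invariants $\sum_jx_j^N|x_{j\pm1}|^2$, of degree $N+2$, then show that $a'/a$ and $b'/b$ lie in $\mu_N$. Hence $y\in\HN x$.
\end{proof}

\section{Summary and Discussion}

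\begin{theorem}[Main result]\label{thm:main}
Let $N\ge3$, and let $\HN$ act on $V=\C^N$.
\begin{enumerate}
\item The degrees needed to separate generic orbits are
\[
\begin{array}{c|cccc}
 & N=3 & N=4 & N=5 & N\ge6\\ \hline
\gamma(V,\HN) & 9 & 8 & 10 & N\\
\gamma^U(V,\HN) & 5 & 6 & 6 & N
\end{array}
\]
\item Up to a global phase, $\gamma^U(V,\HT)=6$ and $\bs^U(V,\HT)=2N$.
\item For all orbits and polynomial invariants, $\bs(V,\HN)=3N$.
\item For all orbits and unitary invariants, $\bs^U(V,\HN)=2N$ if $N$ is even. If $N$ is odd then $N+2\le\bs^U(V,\HN)\le2N$, and $\bs^U(V,\HN)=N+2$ when $N>10^5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Unitary invariants of degree less than $N$ are constant on every circle $S^1x$, so $N\le\gamma^U(V,\HN)\le\gamma(V,\HN)$. Theorem~\ref{thm:generic} with $d=N$ and Proposition~\ref{prop:small} now give (1). The first half of (2) is \eqref{eq:six}. The remaining upper bounds are Theorems~\ref{thm:3N}, \ref{thm:2N} and~\ref{thm:odd}, and the lower bounds are Examples~\ref{ex:two} and~\ref{ex:chirp}.
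\end{proof}

Part (1) answers the question in \cite[Remark 6.2]{Katz} and the first open problem of that paper. It shows that for generic vectors, conjugate variables lower the separating degree only when $N\le5$. The gap between the two kinds of invariants sought in \cite{Katz} appears once all orbits are considered. By (3) and (4) it is then at least $N$ for every $N\ge3$, and it equals $2N-2$ for large odd $N$.

\subsection{Open problems}

\begin{enumerate}
\item Is $\bs^U(V,\HN)=N+2$ for every odd $N$? We have not tried to optimize the threshold $10^5$.
\item Do the invariants of degree at most $3N$ generate the ring $\C[V]^{\HN}$? By \cite{Cz} they do for $N=3$.
\end{enumerate}

\end{document}
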